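# LEARNING A WELL-CONDITIONED LATENT GAUSSIAN DAG FROM VANISHING HETEROGENEITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Changes in noise variances across environments can identify a latent causal model. We ask how large those changes must be for the model to be learned. We consider a linear Gaussian DAG on $p$ variables with a well-conditioned covariance. It is observed through invariant monotone or ordinal measurements with nondegenerate thresholds, using $n\gtrsim p\log p$ samples from each of a fixed number of environments. Suppose that relative variance changes are at most $\delta$ and differ by order $\delta$ between adjacent nodes. We prove that the minimax squared coefficient error per node is $\min\{1,\ p/n+1/(n\delta^2)\}$, up to a factor $\log p$ in the last term. For identifiable models with feedback it is at least of order $\min\{1,\ p/(n\delta^2)\}$. Acyclicity therefore lowers the heterogeneity needed for consistency from $n\delta^2\gg p$ to at most $n\delta^2\gg\log p$. A polynomial-time estimator is consistent once $n\gg p\log^2p$ and $n\delta^2\gg\log^6p$. With two environments and independent uniform variance changes, these sufficient conditions hold for every graph, including the complete DAG. The estimators read one bit per coordinate and need no sparsity, faithfulness, or minimum edge strength.

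## 1 INTRODUCTION

Multi-environment causal discovery often proceeds through source separation. Covariance matrices from several environments are jointly diagonalized, and the recovered sources are matched to structural equations (Pham & Cardoso, 2001; Rothenhäusler et al., 2015). Anonymous (2026) extends this route to continuous, ordinal, and binary measurements of a latent Gaussian DAG. That paper identifies a canonical coefficient matrix when all noise-variance profiles are distinct, and it proves convergence rates in fixed dimension. Acyclicity enters its argument at the matching step.

Natural environments, such as regions or hospitals, may differ only slightly. The simulations of Anonymous (2026) show that recovery by diagonalization deteriorates sharply in this regime. Fixed-dimensional theory cannot say whether the difficulty belongs to the problem or to the method, nor how it grows with the number of variables.

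We show that acyclicity removes almost all of the dependence on dimension. The reference covariance determines the mixing matrix up to a rotation. In source separation, the weak differences between environments must determine the roughly $p^2/2$ parameters of this rotation. In a DAG, the admissible mixing matrices are Cholesky factors, one for each ordering of the variables. The differences then need to supply only about $p\log p$ bits.

Two obstacles separate this count from a theorem. First, the data generally cannot determine a correct causal order, because edges may be arbitrarily weak. We therefore need every nearly fitting order to give nearly correct coefficients, with constants that do not accumulate along the graph. Second, there are $p!$ orders to search. We overcome the first obstacle with a global stability inequality and the second with a contracting sequence of convex programs.

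**Contributions.** All finite-sample results assume bounded conditioning, nondegenerate thresholds, and $n\gtrsim p\log p$. **(1)** We give the exact profile condition for identification, and a stability inequality whose constants depend only on conditioning. **(2)** For a fixed number of environments, with adjacent profiles separated on the scale of the largest variance change, we determine the minimax risk up to one logarithm. **(3)** We prove that allowing feedback raises the cost of weak heterogeneity by a factor of order at least $p/\log p$. **(4)** We give a polynomial-time estimator that attains the consistency threshold up to logarithmic factors.

## 2 RELATED WORK

**Mixed measurements.** Latent Gaussian correlations can be estimated from mixed data and used for graph learning (Cui et al., 2016; Fan et al., 2017). The alignment of latent scales across environments and the canonical target are due to Anonymous (2026). Our front end is a one-bit version of that construction. We need concentration for arbitrary linear functionals of its error. To obtain it we split off an isotropic Gaussian component, as Barber & Kolar (2018) do for sign vectors.

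**Heterogeneous environments and source separation.** Joint diagonalization has a large-sample theory (Bachoc et al., 2022), and BACKSHIFT applies it to models with cycles (Rothenhäusler et al., 2015). Ghassami et al. (2017) orient edges through regression invariance, and Gamella et al. (2022) characterize equivalence classes under unknown noise interventions. Heurtebise et al. (2026) impose a diversity condition only on adjacent variables, in a different setting with paired views. Montagna (2026) shows that identifying a causal graph takes fewer environments than nonlinear source separation results require. Our separation concerns the sample size and the magnitude of the changes, in a setting where both problems are identifiable.

**Rates for DAGs and orderings.** High-dimensional guarantees for Gaussian DAGs typically use sparsity and lower bounds on edge strengths, sometimes with equal noise variances (van de Geer & Bühlmann, 2013; Gao et al., 2022). We know of no earlier minimax analysis of dense DAGs under weak variance heterogeneity. The ordering problem resembles noisy sorting (Braverman & Mossel, 2008; Mao et al., 2018).

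Several of our tools have precedents. Shimizu et al. (2006) choose an order by minimizing squared entries above the diagonal. Hazan et al. (2012) relax rankings using the logarithmic factorization complexity of triangular matrices. Our stability proof uses the Fourier approach to spectral perturbation (Bhatia et al., 1983) and a determinant argument related to that of Loh & Bühlmann (2014).

## 3 PROBLEM SETUP AND CANONICAL TARGET

**Environments and latent SCM.** We use the model of Anonymous (2026) on its canonical scale and write $B$ for that paper's $B^\circ$. In environment $e\in\{0,\dots,m\}$, with $m\ge1$,

$$Z^{(e)}=BZ^{(e)}+\epsilon^{(e)},\qquad \epsilon^{(e)}\sim\mathcal N(0,D_e),\qquad D_e=\mathrm{diag}(d_{e1},\dots,d_{ep})\succ0. \tag{1}$$

The graph with an edge $j\to i$ whenever $B_{ij}\ne0$ is acyclic. With $A:=(I-B)^{-1}$, the covariances are $\Omega_e=AD_eA^\top$. The scale is fixed by requiring $\Omega_0$ to have unit diagonal.

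**Invariant mixed measurements.** We observe $X_j^{(e)}=g_j(Z_j^{(e)})$. Each unknown map $g_j$ is shared by all environments. It is either strictly increasing, possibly with jumps, or an ordinal coarsening with at least one nonzero threshold. Each environment supplies $n$ independent observations.

**Variance profiles.** Put $r_{ej}:=d_{ej}/d_{0j}$, $r_j:=(r_{1j},\dots,r_{mj})$, and $\Lambda_e:=\mathrm{diag}(r_{e1}-1,\dots,r_{ep}-1)$. Define

$$\Delta_e:=\Omega_e-\Omega_0,\qquad T_e:=\Delta_e\Omega_0^{-1}=A\Lambda_eA^{-1}. \tag{2}$$

For $h>0$, the matrix $B^{<h}$ keeps the entries $B_{ij}$ with $\|r_i-r_j\|_\infty<h$ and sets the others to zero. It collects the edges whose endpoints respond almost identically to the environment.

**Orders.** Let $\prec_\sigma$ be a total order on $[p]$. The matrix $\mathrm{up}_\sigma(H)$ keeps the entries $H_{ij}$ with $i\prec_\sigma j$ and sets the others to zero. We call $H$ *$\sigma$-triangular* if $\mathrm{up}_\sigma(H)=0$. An order is *causal* if $B$ is triangular for it, and $\sigma_0$ denotes a fixed causal order.

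For $\Omega\succ0$, let $L_\sigma(\Omega)$ be the $\sigma$-triangular matrix with positive diagonal satisfying $L_\sigma L_\sigma^\top=\Omega$. Regressing each variable on its predecessors gives the coefficient matrix

$$B_\sigma(\Omega):=I-\mathrm{diag}(L_\sigma)L_\sigma^{-1}.$$

In particular, $L_{\sigma_0}(\Omega_0)=AD_0^{1/2}$ and $B_{\sigma_0}(\Omega_0)=B$.

**Regularity.** Fix $\kappa\ge2$, and let $\mathcal K$ be the set of symmetric matrices with spectrum in $[1/\kappa,\kappa]$.

- **R1 (conditioning).** $\Omega_0\in\mathcal K$.
- **R2 (thresholds).** Each ordinal coordinate has a designated category boundary whose unknown latent threshold satisfies $1/\kappa\le|\theta_j|\le\kappa$.
- **R3 (size of the changes).** $|r_{ej}-1|\le\delta$ for all $e,j$, where $0<\delta\le1/2$.

**Loss.** We use $p^{-1}\|\widehat B-B\|_F^2$, and we call an estimator *consistent* if its expected loss tends to zero. Column $j$ of $A$ is the mean response to $do(Z_j=1)$. Under R1 our estimators satisfy $\|\widehat A-A\|_F\le\kappa^2\|\widehat B-B\|_F$, where $\widehat A=(I-\widehat B)^{-1}$. The loss thus also controls the error in the whole vector of intervention effects, averaged over targets.

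## 4 POPULATION IDENTIFICATION AND STABILITY

### 4.1 The exact profile condition

The observed law determines $\{\Omega_e\}$ (Anonymous, 2026, Proposition 1). That paper then assumes that all profiles are pairwise distinct, a condition it calls H2. Only some pairs matter. An edge $j\to k$ belongs to the *transitive reduction* if it is the only directed path from $j$ to $k$.

**Proposition 1 (Exact identification).** *Among the acyclic models of Section 3, without R1–R3, the observed law determines $B$ if and only if $r_j\ne r_k$ for every edge $j\to k$ of the transitive reduction.*

### 4.2 Main stability theorem

By (2), every $T_e$ is triangular for a causal order. We measure the defect of an arbitrary order by

$$\mathcal E(\sigma)^2:=\sum_{e=1}^m\|\mathrm{up}_\sigma(T_e)\|_F^2 .$$

**Theorem 2 (Dimension-free stability).** *Under R1, for every order $\sigma$ and every $h>0$,*

$$\|B_\sigma(\Omega_0)-B\|_F\le\frac{18\kappa^{9/2}}{h}\,\mathcal E(\sigma)+4\kappa^{7/2}\|B^{<h}\|_F. \tag{3}$$

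The inequality is global: $\sigma$ need not be close to a causal order, and $\mathcal E(\sigma)$ need not be small. The constants do not depend on $p$, $m$, or the graph. Nonadjacent variables may have identical profiles. Appendix B proves both results of this section.

## 5 ESTIMATION AND FINITE-SAMPLE GUARANTEES

**One-bit front end.** Divide each environment's sample into three parts of size $n':=\lfloor n/3\rfloor$. Cut each continuous coordinate at its empirical $3/4$-quantile in the first part of the reference sample. Cut each ordinal coordinate at its designated boundary. From the other two parts, retain only the indicators of falling at or below these cuts.

For a batch of observations, let $\widehat\pi_{ej}$ and $\widehat\pi_{ejk}$ be the marginal and joint frequencies of the indicators. Put $\widehat a_{ej}:=\Phi^{-1}(\widehat\pi_{ej})$. Let $\widehat\rho_{ejk}$ solve $\Phi_2(\widehat a_{ej},\widehat a_{ek};\rho)=\widehat\pi_{ejk}$, where $\Phi_2$ is the standard bivariate normal CDF, and let $\widehat\rho_{ejj}=1$. Set

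$$\widehat\Omega_{e,jk}:=\frac{\widehat a_{0j}}{\widehat a_{ej}}\,\frac{\widehat a_{0k}}{\widehat a_{ek}}\,\widehat\rho_{ejk},\qquad \widehat\Delta_e:=\widehat\Omega_e-\widehat\Omega_0. \tag{4}$$

An entry of $\widehat\Omega_e$ is replaced by zero if it is undefined or exceeds $2$ in absolute value.

Compute $\widehat\Omega_0$ from the second part. Let $\widetilde\Omega$ be its Frobenius projection onto $\mathcal K$, and put $\widetilde K:=\widetilde\Omega^{-1}$. Both estimators below choose an order $\widehat\sigma$ from the third part and return the acyclic matrix $\widehat B:=B_{\widehat\sigma}(\widetilde\Omega)$. Neither uses $\delta$ or any separation parameter.

**Exhaustive estimator.** Let $\mathcal V_\sigma:=\{L_\sigma(\widetilde\Omega)DL_\sigma(\widetilde\Omega)^\top: D\text{ diagonal}\}$. The estimator $\widehat B_{\rm ex}$ uses

$$\widehat\sigma\in\arg\min_\sigma\sum_{e=1}^m\mathrm{dist}_F(\widehat\Delta_e,\mathcal V_\sigma)^2. \tag{5}$$

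**Polynomial-time estimator.** Put $q:=\sqrt{1-\kappa^{-2}}$, $\vartheta:=(1+q)/2$, and $\ell:=\lceil\log_2p\rceil$. From the third part take disjoint batches of sizes $b_t:=\lfloor(1-\vartheta)\vartheta^{J-t}n'\rfloor$ for $t=1,\dots,J$, where $J$ is the largest integer for which $b_1\ge p$. Define

$$\mathcal X:=\{(\langle u_i,v_j\rangle)_{i,j\le p}:\ \|u_i\|^2\le\ell,\ \|v_j\|^2\le\ell\},\qquad \mathcal L:=\{H\widetilde K: H=H^\top\}.$$

Here the vectors $u_i,v_j$ may have any dimension. Write $\Pi$ for Frobenius projection and $\circ$ for the entrywise product. For each $e$, start at $S_0=0$ and iterate

$$\mathcal C_t:=\{D+X\circ(S_{t-1}-S_{t-1}^\top): D\text{ diagonal},\ X\in\mathcal X\},\qquad S_t:=\Pi_{\mathcal L}\,\Pi_{\mathcal C_t}\big(\widehat\Delta_e^{(t)}\widetilde K\big), \tag{6}$$

where $\widehat\Delta_e^{(t)}$ is computed from batch $t$. Each step requires a semidefinite program and a linear projection. Set $\widetilde T_e:=S_J$.

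Give each arc $j\to i$ the weight $\sum_e\widetilde T_{e,ij}^2$. The polynomial-time feedback arc set algorithm of Even et al. (1998) returns an order whose backward weight is within a factor $O(\log p\log\log p)$ of the minimum. This order defines $\widehat B_{\rm poly}$.

The iteration rests on two facts. A triangular matrix is determined by its diagonal, its skew part, and its order. On $\mathcal L$, passing to the skew part contracts the error by the factor $q<1$. Each round therefore has to learn only an order, and $\mathcal X$ is a small convex set containing all orders.

**Theorem 3 (Finite-sample guarantees).** *There are constants $C_0,C$ depending only on $\kappa$ with the following property. Assume R1–R3, $p\ge3$, and $n\ge C_0p\log p$. Put*

$$\varepsilon_{\rm ex}:=\frac pn+\frac{\log p}{n\delta^2},\qquad \varepsilon_{\rm poly}:=\log^2p\,\Big(\frac pn+\frac{\log^2p}{n\delta^2}+\frac{\log p}{\delta\sqrt n}\Big).$$

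*Then, for $\star\in\{{\rm ex},{\rm poly}\}$ and every $\eta\in(0,1]$,*

$$\frac1p\,\mathbb E\|\widehat B_\star-B\|_F^2\le C\Big(\frac{m\,\varepsilon_\star}{\eta^2}+\frac1p\|B^{<\eta\delta}\|_F^2\Big). \tag{7}$$

No separation is assumed here. Poorly separated edges cost at most a constant times their own squared weight.

**Corollary 4 (Two environments, any graph).** *Fix a reference model satisfying R1–R2, and let $p,n$ be as in Theorem 3. Let $m=1$, and draw the $r_{1j}$ independently and uniformly from $[1-\delta,1+\delta]$, with $0<\delta\le1/2$. Averaging over profiles and data,*

$$p^{-1}\mathbb E\|\widehat B_\star-B\|_F^2\le C\varepsilon_\star^{1/3}.$$

*As $p\to\infty$, $\widehat B_{\rm ex}$ is consistent if $n\delta^2\gg\log p$. The estimator $\widehat B_{\rm poly}$ is consistent if $n\gg p\log^2p$ and $n\delta^2\gg\log^6p$.*

Appendices C and D contain the proofs.

## 6 MINIMAX RATES AND THE VALUE OF ACYCLICITY

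Fix $m$, $\kappa$, $\gamma\in(0,1]$, and the measurement types. Let $\mathcal M_{\rm dag}$ contain the acyclic models that satisfy R1–R3 and

$$\|r_i-r_j\|_\infty\ge\gamma\delta\quad\text{whenever }B_{ij}\ne0. \tag{8}$$

For fixed $m$ and $\gamma$, condition (8) bounds the chromatic number of the graph. It still allows order $p^2$ edges and directed paths through all $p$ nodes.

Let $\mathcal M_{\rm fb}$ be the corresponding class with feedback. It retains (1), R1–R3, and (8), replaces acyclicity by $\mathrm{diag}(B)=0$ and $\|B\|_{\rm op}\le1/4$, and adds H2. This class is identifiable. Indeed, H2 determines the rows of $I-B$ up to scale and permutation, and the largest entry of each row is its diagonal entry.

Write $\mathfrak R(\mathcal M):=\inf_{\widehat B}\sup_{\mathcal M}p^{-1}\mathbb E\|\widehat B-B\|_F^2$.

**Theorem 5 (Minimax rates).** *There are an absolute constant $p_0$ and constants $c,C>0$ depending only on $m,\kappa,\gamma$ such that, for $p\ge p_0$, $n\ge C_0p\log p$, and $0<\delta\le1/2$,*

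$$c\min\Big\{1,\ \frac pn+\frac1{n\delta^2}\Big\}\le\mathfrak R(\mathcal M_{\rm dag})\le C\min\Big\{1,\ \frac pn+\frac{\log p}{n\delta^2}\Big\}, \tag{9}$$

$$\mathfrak R(\mathcal M_{\rm fb})\ge c\min\Big\{1,\ \frac p{n\delta^2}\Big\}. \tag{10}$$

*The risk of $\widehat B_{\rm poly}$ on $\mathcal M_{\rm dag}$ is at most $C\varepsilon_{\rm poly}$. Both lower bounds hold for all $n$, even if the latent variables are observed and the profiles are known. The $p/n$ part of the lower bound in (9) holds even if a causal order is known.*

Appendix E gives the proof. The theorem has three consequences for these classes.

**The order can be learned at no cost in rate.** If $\delta^2\ge(\log p)/p$, the minimax risk for DAGs is of order $p/n$, the same as when a causal order is supplied.

**Feedback can cost almost a factor $p$ in sample size.** Take $\delta=p^{-1/2}\log^2p$. The polynomial-time estimator is consistent on $\mathcal M_{\rm dag}$ with $n=p\log^3p$. Uniform consistency on $\mathcal M_{\rm fb}$ requires $n\gg p^2/\log^4p$. Hence no guarantee that also covers feedback, as a guarantee for general source separation does, can match (9) in this regime.

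**Coarse measurement costs at most a logarithm.** The upper bound uses one bit per coordinate after the cuts are chosen. The lower bound allows exact observation of $Z$.

## 7 DISCUSSION AND CONCLUSION

In a well-conditioned linear Gaussian DAG, the reference environment supplies the coefficients once an order is given, and the other environments are needed only to select the order. Theorem 2 shows that this division tolerates errors in the order. Changes slightly above the sampling error $n^{-1/2}$ of a single variance then suffice to learn a dense causal system.

Some questions remain open. A factor $\log p$ separates the two sides of (9) when $\delta$ is very small. We do not prove that the minimax rate is attainable in polynomial time, only that the consistency threshold is, up to logarithms. The matching bounds require edge separation comparable to the largest variance change, and we do not claim that the exponent $1/3$ in Corollary 4 is optimal. Sparse graphs with $n<p$ and ill-conditioned models are outside our analysis. The results are theoretical, and we report no experiments.

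## A ADDITIONAL NOTATION AND ELEMENTARY BOUNDS

In Appendices A–D, the constants $c,C>0$ depend only on $\kappa$. We write $\langle F,H\rangle=\mathrm{tr}(F^\top H)$. The Hoeffding, Bernstein, Hanson–Wright, and Grothendieck inequalities are used in the forms given by Vershynin (2018).

Products and inverses of $\sigma$-triangular matrices are $\sigma$-triangular. If $\Omega\in\mathcal K$ and $L=L_\sigma(\Omega)$, then $\|L\|_{\rm op},\|L^{-1}\|_{\rm op}\le\sqrt\kappa$. The same bounds hold for $\mathrm{diag}(L)$. Hence $I-B_\sigma(\Omega)$ and its inverse have operator norm at most $\kappa$.

In particular, R1 gives $\|A\|_{\rm op}\le\kappa$ and $\|B\|_F^2\le\kappa^2p$, and both estimators always have loss at most $4\kappa^2$. Also $d_{0j}\le\Omega_{0,jj}=1$. Adding R3 gives $\frac12\Omega_0\preceq\Omega_e\preceq\frac32\Omega_0$ and $\|\Delta_e\|_{\rm op}\le\kappa\delta$.

The following Cholesky perturbation bounds are standard.

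**Lemma A.1.** *For $\Omega,\Omega'\in\mathcal K$ and orders $\sigma,\sigma'$,*

$$\|L_\sigma(\Omega)-L_\sigma(\Omega')\|_F\le\kappa^{3/2}\|\Omega-\Omega'\|_F,$$

$$\|B_\sigma(\Omega)-B_{\sigma'}(\Omega')\|_F\le2\kappa^{3/2}\|L_\sigma(\Omega)-L_{\sigma'}(\Omega')\|_F .$$

*Proof.* Differentiate along the segment from $\Omega$ to $\Omega'$, which stays in $\mathcal K$. The matrix $N=L^{-1}\dot L$ is triangular and satisfies $N+N^\top=L^{-1}\dot\Omega L^{-\top}$. Thus $\|N\|_F\le\|N+N^\top\|_F\le\kappa\|\dot\Omega\|_F$. Integrating $\dot L=LN$ proves the first bound. The second follows from

$$\mathrm{diag}(L)L^{-1}-\mathrm{diag}(L')L'^{-1}=\mathrm{diag}(L-L')L^{-1}+\mathrm{diag}(L')L^{-1}(L'-L)L'^{-1}.\qquad\square$$

## B POPULATION PROOFS

For an order $\sigma$, put $L:=AD_0^{1/2}$, $L':=L_\sigma(\Omega_0)$, and

$$H_e:=L'^{-1}T_eL'=L'^{-1}\Delta_eL'^{-\top}.$$

The second expression shows that $H_e$ is symmetric.

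### B.1 Proof of Proposition 1

Let $j\to k$ lie in the transitive reduction. Then $A_{kj}=B_{kj}$, and $A_{kl}B_{lj}=0$ for $l\ne k$. By (2),

$$(T_e)_{kj}=B_{kj}(r_{ej}-r_{ek}). \tag{11}$$

Suppose that no such edge has tied profiles. Let another acyclic model, with causal order $\sigma$, induce the same law. It has the same covariances, so every $T_e$ is $\sigma$-triangular. By (11), $\sigma$ respects the transitive reduction and is therefore causal for $B$. Both coefficient matrices equal $B_\sigma(\Omega_0)$.

Conversely, suppose $r_j=r_k$ for such an edge. Contracting the edge leaves a DAG, so some causal order places $k$ immediately after $j$. Swap these two nodes to obtain $\sigma$. By (11), every $T_e$ is $\sigma$-triangular. Then $H_e$ is triangular and symmetric, hence diagonal.

The family $\Omega_e=L'(I+H_e)L'^\top$ is therefore generated by $B_\sigma(\Omega_0)$ with independent noises. This matrix has a zero in position $(k,j)$, so it differs from $B$. With the same measurement maps, it induces the same observed law. $\square$

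### B.2 Proof of Theorem 2

**Step 1: the matrices $H_e$ are nearly diagonal.** The matrix $T_e-\mathrm{up}_\sigma T_e$ is $\sigma$-triangular, so

$$\mathrm{up}_\sigma H_e=\mathrm{up}_\sigma\big(L'^{-1}(\mathrm{up}_\sigma T_e)L'\big).$$

Put $\Lambda_e':=\mathrm{diag}(H_e)$. By the symmetry of $H_e$,

$$\sum_e\|H_e-\Lambda_e'\|_F^2=2\sum_e\|\mathrm{up}_\sigma H_e\|_F^2\le2\kappa^2\mathcal E(\sigma)^2. \tag{12}$$

**Step 2: the matrix $A$ is nearly $\sigma$-triangular.** Let $\psi(x):=\sqrt2\cos(\pi x)\mathbf 1\{|x|\le1/2\}$. By Plancherel's identity, $|\widehat\psi|^2/(2\pi)$ is a symmetric probability density with variance $\|\psi'\|_2^2=\pi^2$. Its characteristic function is $\varphi(x)=\int\psi(y)\psi(y+x)\,dy$, which vanishes for $|x|\ge1$.

Draw $w_1,\dots,w_m$ independently from this density. Write $T(w):=h^{-1}\sum_ew_eT_e$, and define $\Lambda(w)$, $H(w)$, and $\Lambda'(w)$ in the same way. Set

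$$F:=\mathbb E\big[e^{\mathrm iT(w)}e^{-\mathrm i\Lambda(w)}\big],\qquad F':=\mathbb E\big[L'e^{\mathrm i\Lambda'(w)}L'^{-1}e^{-\mathrm i\Lambda(w)}\big].$$

The matrix $F'$ is $\sigma$-triangular. By (2), $e^{\mathrm iT(w)}=Ae^{\mathrm i\Lambda(w)}(I-B)$, so

$$F=A(I-P\circ B),\qquad P_{kj}:=\prod_e\varphi\Big(\frac{r_{ek}-r_{ej}}h\Big).$$

Here $|P_{kj}|\le1$, and $P_{kj}=0$ if $\|r_k-r_j\|_\infty\ge h$. Therefore $\|A-F\|_F\le\kappa\|B^{<h}\|_F$.

We also have $e^{\mathrm iT(w)}=L'e^{\mathrm iH(w)}L'^{-1}$. For real symmetric $H$ and $H'$, the identity

$$e^{\mathrm iH}-e^{\mathrm iH'}=\mathrm i\int_0^1e^{\mathrm isH}(H-H')e^{\mathrm i(1-s)H'}\,ds$$

gives $\|e^{\mathrm iH}-e^{\mathrm iH'}\|_F\le\|H-H'\|_F$. The $w_e$ are independent and centered, so (12) yields

$$\|F-F'\|_F\le\kappa\big(\mathbb E\|H(w)-\Lambda'(w)\|_F^2\big)^{1/2}\le\sqrt2\,\pi\kappa^2\,\mathcal E(\sigma)/h .$$

Since $d_{0j}\le1$ and $\mathrm{up}_\sigma F'=0$,

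$$\|\mathrm{up}_\sigma L\|_F\le\|\mathrm{up}_\sigma A\|_F\le\|A-F'\|_F\le\sqrt2\,\pi\kappa^2\,\mathcal E(\sigma)/h+\kappa\|B^{<h}\|_F. \tag{13}$$

**Step 3: the two Cholesky factors are close.** The matrix $O:=L'^{-1}L$ is orthogonal, and

$$\mathrm{tr}\,O=\sum_j\frac{L_{jj}}{L'_{jj}}+\sum_{j\ne k}(L'^{-1})_{jk}L_{kj}.$$

Each factor is triangular for some order and has determinant $\sqrt{\det\Omega_0}$. The positive numbers $L_{jj}/L'_{jj}$ thus have product one, so their sum is at least $p$.

Consider a nonzero term in the second sum. Because $(L'^{-1})_{jk}\ne0$, we have $k\prec_\sigma j$, so $L_{kj}$ is an entry of $\mathrm{up}_\sigma L$. Because $L_{kj}\ne0$, we have $j\prec_{\sigma_0}k$, so $(L^{-1})_{jk}=0$. The factor $(L'^{-1})_{jk}$ is therefore an entry of $L'^{-1}-L^{-1}=(O-I)L^{-1}$. By Cauchy–Schwarz,

$$\tfrac12\|O-I\|_F^2=p-\mathrm{tr}\,O\le\sqrt\kappa\,\|O-I\|_F\,\|\mathrm{up}_\sigma L\|_F.$$

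Hence $\|L-L'\|_F=\|L'(O-I)\|_F\le2\kappa\|\mathrm{up}_\sigma L\|_F$. Lemma A.1, inequality (13), and $4\sqrt2\,\pi<18$ give (3). $\square$

## C THE ONE-BIT FRONT END

For a continuous coordinate, strict monotonicity makes the retained bit equal to $\mathbf 1\{Z_j\le\theta_j\}$, where $\theta_j$ is the latent empirical $3/4$-quantile of the first part. We have $\Phi(1/2)<3/4<\Phi(1)$. By Hoeffding's inequality, all these thresholds lie in $[1/2,1]$ outside an event of probability $2pe^{-cn}$.

The loss is bounded, so that event contributes at most $Cp/n$ to the risk. From now on we condition on the first part and assume $1/\kappa\le|\theta_j|\le\kappa$ for every coordinate.

**Lemma C.1.** *Under R1–R3, for a batch with $b$ observations per environment, $\widehat\Omega_e=\Omega_e+\Xi_e+R_e$. Here $\mathbb E\|R_e\|_F^2\le Cp^2/b^2$, and for every fixed matrix $F$ and every $t>0$,*

$$\Pr\Big\{|\langle F,\Xi_e\rangle|>C\|F\|_F\big(\sqrt{t/b}+t/b\big)\Big\}\le4e^{-t}. \tag{14}$$

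*Proof.* **Linearization.** Let $\xi$ be the vector of bits in environment $e$, centered at its population mean. Symbols without hats denote population values, and bars denote batch averages. Since $a_{ej}=\theta_j/\sqrt{\Omega_{e,jj}}$, formula (4) is exact in the population.

For $j\ne k$, write this formula as $\Omega_{e,jk}=\Psi(u,s)$, where $u=(\pi_{0j},\pi_{0k},\pi_{ej},\pi_{ek})$ and $s=\mathbb E\xi_j\xi_k$. Plackett's (1954) identity gives

$$s=\int_0^{\rho_{ejk}}\phi_2(a_{ej},a_{ek};\rho)\,d\rho,$$

where $\phi_2$ is the bivariate normal density. The parameters lie in the compact range

$$|\theta_j|\in[1/\kappa,\kappa],\qquad \Omega_{e,jj}\in[1/2,3/2],\qquad |\rho_{ejk}|\le1-1/(3\kappa).$$

On this range, $\phi_2$ and $|a_{ej}|$ are bounded above and away from zero. By the implicit function theorem, $\Psi$ has bounded first and second derivatives on a fixed neighborhood of the resulting arguments. Moreover, $\Psi(u,0)=0$ identically, and shrinking $\rho_{ejk}$ to zero stays in the range. Consequently

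$$\|\nabla_u\Psi(u,s)\|\le C|s|\le C|\Omega_{e,jk}|. \tag{15}$$

Put $x:=(\widehat u-u,\ \overline{\xi_j\xi_k}-s)$ and $\Xi_{e,jk}:=\nabla\Psi(u,s)\cdot x$. The empirical covariance of the bits is $\overline{\xi_j\xi_k}-\bar\xi_j\bar\xi_k$, so Taylor's theorem gives $|R_{e,jk}|\le C\|x\|^2$ when $\|x\|\le c$. This bound also holds when $\|x\|>c$, because all the terms are bounded. Each coordinate of $x$ is an average of bounded centered variables, so $\mathbb E\|x\|^4\le C/b^2$.

Diagonal entries are smooth functions of $(\pi_{0j},\pi_{ej})$ and are treated in the same way. Summing over entries proves the bound on $R_e$.

**Form of the linear term.** The variable $\langle F,\Xi_e\rangle$ is a sum of two batch averages, over environments $e$ and $0$, of variables of the form

$$\xi^\top S\xi-\mathbb E\,\xi^\top S\xi+v^\top\xi. \tag{16}$$

Here $S$ is symmetric with zero diagonal, and $\|S\|_F\le C\|F\|_F$. By (15) and $\Omega_{e,jj}\ge1/2$,

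$$|v_j|\le C\sum_k(|F_{jk}|+|F_{kj}|)\,|\Omega_{e,jk}|.$$

The rows of $\Omega_e$ have Euclidean norm at most $2\kappa$, so $\|v\|\le C\|F\|_F$.

**Moments.** Write $Z=V+\lambda G$, where $\lambda^2=1/(2\kappa)$, $V=(\Omega_e-\lambda^2I)^{1/2}G'$, and $G,G'$ are independent standard Gaussian vectors. Put $\mu:=\mathbb E[\xi\mid G']$ and $\zeta:=\xi-\mu$.

Since $\mu_j=\Phi((\theta_j-V_j)/\lambda)-\pi_{ej}$, the vector $\mu$ is a centered $C$-Lipschitz function of $G'$. Given $G'$, the coordinates of $\zeta$ are independent, centered, and bounded by one.

For smooth $f$ and $r\ge2$, the Gaussian gradient inequality (Pisier, 1986) states that

$$\|f(G')-\mathbb Ef(G')\|_{L^r}\le C\sqrt r\,\big\|\,\|\nabla f(G')\|\,\big\|_{L^r}.$$

It gives $\|v^\top\mu\|_{L^r}\le C\sqrt r\|v\|$. Applying this to the rows of $S$ and using Minkowski's inequality in $L^{r/2}$ gives $\big\|\,\|S\mu\|\,\big\|_{L^r}\le C\sqrt r\|S\|_F$. A second application of the gradient inequality yields

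$$\|\mu^\top S\mu-\mathbb E\mu^\top S\mu\|_{L^r}\le Cr\|S\|_F.$$

Conditionally on $G'$, Hoeffding's inequality applies to linear forms in $\zeta$. It gives $\|v^\top\zeta\|_{L^r}\le C\sqrt r\|v\|$ and $\|\zeta^\top S\mu\|_{L^r}\le Cr\|S\|_F$. The form $\zeta^\top S\zeta$ is conditionally centered because $S$ has zero diagonal. The Hanson–Wright inequality bounds its $L^r$ norm by $Cr\|S\|_F$.

Thus (16) has $L^r$ norm at most $Cr\|F\|_F$ for all $r\ge2$, so it is subexponential. Bernstein's inequality for the two averages proves (14). $\square$

Let $\mathcal F$ be a finite set of matrices of Frobenius norm at most one. A union bound in (14), followed by integration, gives

$$\mathbb E\max_{F\in\mathcal F}\langle F,\Xi_e\rangle^2\le C\Big(\frac{\log(2|\mathcal F|)}b+\frac{\log^2(2|\mathcal F|)}{b^2}\Big). \tag{17}$$

Applying (17) to single entries gives $\mathbb E\|\widehat\Omega_e-\Omega_e\|_F^2\le Cp^2/b$.

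## D FINITE-SAMPLE PROOFS

Put $\omega:=\|\widetilde\Omega-\Omega_0\|_F$. Projection onto $\mathcal K$ is nonexpansive, so $\mathbb E\omega^2\le Cp^2/n$. Moreover,

$$\|\Delta_e\widetilde K-T_e\|_F\le\|\Delta_e\|_{\rm op}\|\widetilde K-\Omega_0^{-1}\|_F\le\kappa^3\delta\omega. \tag{18}$$

Lemma A.1 and Theorem 2, with $h=\eta\delta$, give

$$\|\widehat B-B\|_F\le C\Big(\omega+\frac{\mathcal E(\widehat\sigma)}{\eta\delta}+\|B^{<\eta\delta}\|_F\Big).$$

To prove Theorem 3, it therefore suffices to show for each estimator that

$$\mathbb E\,\mathcal E(\widehat\sigma)^2\le Cm\delta^2p\,\varepsilon_\star. \tag{19}$$

We condition on $\widetilde\Omega$, which is independent of the third part, and average over it at the end.

### D.1 The exhaustive estimator

We have $\Delta_e=L\Lambda_eL^\top$. Put $\Delta_e^\circ:=L_{\sigma_0}(\widetilde\Omega)\Lambda_eL_{\sigma_0}(\widetilde\Omega)^\top\in\mathcal V_{\sigma_0}$. Lemma A.1 gives $\|\Delta_e^\circ-\Delta_e\|_F\le C\delta\omega$.

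Let $\widetilde\Delta_e$ be the projection of $\widehat\Delta_e$ onto $\mathcal V_{\widehat\sigma}$. Comparing $\widehat\sigma$ with $\sigma_0$ in (5) gives

$$\sum_e\|\widetilde\Delta_e-\Delta_e^\circ\|_F^2\le2\sum_e\langle\widehat\Delta_e-\Delta_e^\circ,\ \widetilde\Delta_e-\Delta_e^\circ\rangle .$$

Let $\Pi_\sigma$ be the projection onto $\mathcal V_\sigma+\mathcal V_{\sigma_0}$. By Cauchy–Schwarz,

$$\begin{aligned}\sum_e\|\widetilde\Delta_e-\Delta_e^\circ\|_F^2&\le4\sum_e\|\Pi_{\widehat\sigma}(\widehat\Delta_e-\Delta_e^\circ)\|_F^2\\&\le C\sum_e\Big(\delta^2\omega^2+\|R_e-R_0\|_F^2+\max_\sigma\|\Pi_\sigma(\Xi_e-\Xi_0)\|_F^2\Big).\end{aligned}$$

Each of these subspaces has dimension at most $2p$, so its unit sphere has a $1/2$-net of size at most $5^{2p}$. The norm of a projection is at most twice the largest inner product with the net. Apply (17) to the union of the nets, which has at most $p!\,5^{2p}$ elements. Since $n\ge C_0p\log p$, the expected maximum is at most $Cp\log p/n$. Each remainder contributes at most $Cp^2/n^2\le Cp/n$.

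Finally, $\widetilde\Delta_e\widetilde K$ has the form $L_{\widehat\sigma}(\widetilde\Omega)DL_{\widehat\sigma}(\widetilde\Omega)^{-1}$, so it is $\widehat\sigma$-triangular. By (18),

$$\|\mathrm{up}_{\widehat\sigma}T_e\|_F\le\|\widetilde\Delta_e\widetilde K-T_e\|_F\le\kappa\|\widetilde\Delta_e-\Delta_e^\circ\|_F+C\delta\omega .$$

Hence $\mathbb E\,\mathcal E(\widehat\sigma)^2\le Cm(\delta^2p^2+p\log p)/n$, which is (19).

### D.2 The polynomial-time estimator

Choose $C_0$ large enough that $J\ge1$. Fix $e$, and write $T:=T_e$, $T^*:=\Delta_e\widetilde K\in\mathcal L$, and $\beta:=\|T^*-T\|_F$. Then $\beta\le C\delta\omega$ by (18), and $\|T^*\|_F\le\kappa^2\delta\sqrt p$.

**The relaxation.** The set $\mathcal X$ consists of the off-diagonal blocks of positive semidefinite $2p\times2p$ matrices with diagonal entries at most $\ell$. It is compact and convex.

It contains $X^0:=(\mathbf 1\{j\prec_{\sigma_0}i\})_{ij}$. To see this, encode positions in the order by $\ell$ bits, and index coordinates by binary strings $s$ of length less than $\ell$. Let $u_i(s)=1$ if the code of $i$ begins with $s1$, and let $v_j(s)=1$ if the code of $j$ begins with $s0$. All other entries are zero. Then $\langle u_i,v_j\rangle=X^0_{ij}$, and both squared norms are at most $\ell$.

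For every real matrix $M$, Grothendieck's inequality gives

$$\sup_{X\in\mathcal X}|\langle M,X\rangle|\le2\ell\max_{x,y\in\{\pm1\}^p}x^\top My. \tag{20}$$

**Contraction.** Let $E=H\widetilde K$ with $H$ symmetric. In an orthonormal eigenbasis of $\widetilde K$, with eigenvalues $k_a$,

$$\|E-E^\top\|_F^2=\sum_{a,b}H_{ab}^2(k_a-k_b)^2,\qquad 2\|E\|_F^2=\sum_{a,b}H_{ab}^2(k_a^2+k_b^2).$$

All ratios $k_a/k_b$ are at most $\kappa^2$, so $(k_a-k_b)^2\le q^2(k_a^2+k_b^2)$. Thus

$$\|E-E^\top\|_F\le\sqrt2\,q\,\|E\|_F\qquad\text{for all }E\in\mathcal L. \tag{21}$$

In round $t$, put $W:=S_{t-1}-S_{t-1}^\top$ and $V^\circ:=\mathrm{diag}(T)+X^0\circ W\in\mathcal C_t$. Triangularity gives $T=\mathrm{diag}(T)+X^0\circ(T-T^\top)$, so

$$V^\circ-T=X^0\circ\big((S_{t-1}-T)-(S_{t-1}-T)^\top\big).$$

Every skew-symmetric $M$ satisfies $\|X^0\circ M\|_F=\|M\|_F/\sqrt2$. Applying (21) to $S_{t-1}-T^*\in\mathcal L$ gives $\|V^\circ-T\|_F\le q\|S_{t-1}-T^*\|_F+\sqrt2\beta$. Hence

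$$\|V^\circ-T^*\|_F\le q\|S_{t-1}-T^*\|_F+3\beta. \tag{22}$$

**One round.** By Lemma C.1, $\widehat\Delta_e^{(t)}\widetilde K=T^*+N+R$, where $N=(\Xi_e-\Xi_0)\widetilde K$ and $\mathbb E\|R\|_F^2\le Cp^2/b_t^2$. The noise $N$ is independent of $W$. It satisfies (17) with a larger constant, because $\|F\widetilde K\|_F\le\kappa\|F\|_F$.

Let $V:=\Pi_{\mathcal C_t}(T^*+N)$. Both projections in (6) are nonexpansive, so

$$\|S_t-T^*\|_F\le\|V-T^*\|_F+\|R\|_F.$$

The projection inequality $\langle T^*+N-V,V^\circ-V\rangle\le0$ gives

$$\|V-T^*\|_F^2\le\|V^\circ-T^*\|_F^2-\|V-V^\circ\|_F^2+2\langle N,V-V^\circ\rangle .$$

Write $V-V^\circ=D+(X-X^0)\circ W$, with $D$ diagonal and $X\in\mathcal X$. Since $W$ has zero diagonal, $\|V-V^\circ\|_F\ge\|D\|_F$. Also $2\langle N,D\rangle-\|D\|_F^2\le\|\mathrm{diag}(N)\|_F^2$. Applying (20) to $N\circ W$ yields

$$\|V-T^*\|_F^2\le\|V^\circ-T^*\|_F^2+\|\mathrm{diag}(N)\|_F^2+8\ell\max_{x,y\in\{\pm1\}^p}\langle N,W\circ xy^\top\rangle . \tag{23}$$

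The second term has expectation at most $Cp/b_t$. The maximum runs over at most $4^p$ matrices of norm $\|W\|_F$. By (17) and $b_t\ge p$, its conditional expectation is at most $C\|W\|_F\sqrt{p/b_t}$. Furthermore, $\|W\|_F\le2\|S_{t-1}-T^*\|_F+C\delta\sqrt p$.

Put $a_t:=(\mathbb E\|S_t-T^*\|_F^2)^{1/2}$ and $\nu_t:=\ell\sqrt{p/b_t}$. Combining (22) and (23), and using $p/b_t\le\nu_t$ for the remainder,

$$a_t\le qa_{t-1}+3\beta+C\nu_t+C\sqrt{\nu_t(a_{t-1}+\delta\sqrt p)} .$$

We have $C\sqrt{\nu_ta_{t-1}}\le\frac{1-q}2a_{t-1}+C'\nu_t$ for a constant $C'$ depending only on $\kappa$. Therefore

$$a_t\le\vartheta a_{t-1}+C\Big(\beta+\nu_t+\sqrt{\nu_t\delta\sqrt p}\Big). \tag{24}$$

**All rounds.** The batch sizes give $\nu_t\le C\vartheta^{-(J-t)/2}\ell\sqrt{p/n}$. Maximality of $J$ gives $\vartheta^J\le Cp/n$, so $\vartheta^Ja_0\le C\delta p/\sqrt n$. When (24) is iterated, the contribution of round $t$ is multiplied by $\vartheta^{J-t}$, and the resulting geometric sums converge. Averaging over $\widetilde\Omega$,

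$$\mathbb E\|\widetilde T_e-T_e\|_F^2\le C\Big(\frac{\delta^2p^2}n+\frac{p\ell^2}n+\frac{\delta p\ell}{\sqrt n}\Big). \tag{25}$$

There are $J=O(\log n)$ rounds. Computing each projection to accuracy $1/n$ adds $C/n$ to (24) and leaves (25) unchanged, so polynomial time suffices.

**Extracting the order.** The backward weight of an order $\sigma$ is $\sum_e\|\mathrm{up}_\sigma\widetilde T_e\|_F^2$. For $\sigma_0$, this is at most $\sum_e\|\widetilde T_e-T_e\|_F^2$. The approximation guarantee and the triangle inequality give

$$\mathcal E(\widehat\sigma)^2\le C\log^2p\,\sum_e\|\widetilde T_e-T_e\|_F^2.$$

Together with (25), this proves (19) and completes the proof of Theorem 3. $\square$

### D.3 Proof of Corollary 4

For $i\ne j$, we have $\Pr\{|r_{1i}-r_{1j}|<\eta\delta\}\le\eta$. Hence $\mathbb E\|B^{<\eta\delta}\|_F^2\le\eta\kappa^2p$. Averaging (7) bounds the risk by $C(\varepsilon_\star/\eta^2+\eta)$. If $\varepsilon_\star\le1$, take $\eta=\varepsilon_\star^{1/3}$. Otherwise the claim follows because the loss is bounded. $\square$

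## E PROOF OF THEOREM 5

On $\mathcal M_{\rm dag}$ we have $B^{<\gamma\delta}=0$. The upper bounds follow from Theorem 3 with $\eta=\gamma$ and from the boundedness of the loss.

**Common construction.** Fix measurement maps satisfying R2. The data are then a fixed function of the latent sample, so it suffices to prove the lower bounds with $Z$ observed.

Put $k:=\lfloor p/2\rfloor$, $\mathcal I:=\{1,\dots,k\}$, and $\mathcal J:=\{k+1,\dots,2k\}$. A leftover node is isolated, has variance one in every environment, and is omitted below. Choose distinct values $r_{1j}$, lying in $[1+\delta/2,1+\delta]$ on $\mathcal I$ and in $[1-\delta,1-\delta/2]$ on $\mathcal J$. Set $r_{ej}=1$ for $e\ge2$. Then R3 and H2 hold, and every edge between $\mathcal I$ and $\mathcal J$ satisfies (8).

Each family below has an amplitude $\tau\le1/4$ and a reference covariance with unit diagonal and spectrum in $[3/4,5/4]$. Thus R1 holds. All covariances have spectra in a fixed compact subset of $(0,\infty)$, so

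$$\mathrm{KL}\big(\mathcal N(0,\Omega)\,\|\,\mathcal N(0,\Omega')\big)\le C\|\Omega-\Omega'\|_F^2 .$$

We use two standard reductions (Tsybakov, 2009, Chapter 2).

- *Fano.* Suppose $M\ge3$ parameters have pairwise squared distances at least $s$ and pairwise divergences at most $c\log M$, for a small absolute constant $c$. Then the minimax squared error is at least a constant times $s$.
- *Assouad.* Suppose parameters indexed by $\{0,1\}^k$ have squared distance $s$ times their Hamming distance, and neighbors have divergence at most $1/2$. Then the minimax squared error is at least a constant times $ks$.

We also need a set $\mathcal Q\subset SO(k)$ with pairwise squared Frobenius distances at least $k$ and $\log|\mathcal Q|\ge ck^2$. For Haar measure on $SO(k)$ with $k\ge3$, an $L$-Lipschitz function exceeds its mean by $t$ with probability at most $e^{-ckt^2/L^2}$ (Meckes, 2019, Chapter 5). The trace is centered and $\sqrt k$-Lipschitz. The ball $\{\|Q-I\|_F^2<k\}=\{\mathrm{tr}\,Q>k/2\}$ therefore has measure at most $e^{-ck^2}$. Balls of this radius around a maximal separated set cover the group, so that set has the required size. Choose $p_0$ so that $|\mathcal Q|\ge3$.

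**Unknown coefficients with a known order.** For $Q\in\mathcal Q$, let

$$B_Q=\begin{pmatrix}0&0\\ \tau Q&0\end{pmatrix},\qquad D_0=\begin{pmatrix}I&0\\0&(1-\tau^2)I\end{pmatrix},\qquad\text{so that}\quad\Omega_0=\begin{pmatrix}I&\tau Q^\top\\ \tau Q&I\end{pmatrix}.$$

Pairwise squared coefficient distances are at least $\tau^2k$. In each environment, two covariances differ by at most $C\tau\sqrt k$ in Frobenius norm. The sample divergence is therefore at most $C(m+1)n\tau^2k$. Taking $\tau^2=c\min\{1,k/n\}$ in Fano's bound gives

$$\mathfrak R(\mathcal M_{\rm dag})\ge c\min\{1,p/n\}.$$

All of these models share a causal order.

**Unknown directions.** Join $j$ and $k+j$, for each $j\le k$, by an edge with coefficient $\tau$. Choose each direction by one bit. Give the parent reference noise variance $1$ and the child $1-\tau^2$.

Reversing one edge changes only $\Omega_1$, and it changes only the corresponding $2\times2$ block, by

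$$\pm(r_{1j}-r_{1,k+j})\begin{pmatrix}\tau^2&\tau\\ \tau&\tau^2\end{pmatrix}.$$

Neighbors thus have divergence at most $Cn\delta^2\tau^2$. Squared coefficient distances equal $2\tau^2$ times the Hamming distance. Taking $\tau^2=c\min\{1,1/(n\delta^2)\}$ in Assouad's bound gives

$$\mathfrak R(\mathcal M_{\rm dag})\ge c\min\{1,1/(n\delta^2)\}.$$

Together with the first family, this proves the lower bound in (9).

**Feedback.** For $Q\in\mathcal Q$, let

$$B_Q=\tau\begin{pmatrix}0&-Q^\top\\ Q&0\end{pmatrix},\qquad D_0=(1+\tau^2)I.$$

The matrix $B_Q$ is skew-symmetric, with $B_Q^2=-\tau^2I$ and $\|B_Q\|_{\rm op}=\tau$. Hence

$$O_Q:=(I-B_Q)^{-1}D_0^{1/2}=(I+B_Q)/\sqrt{1+\tau^2}$$

is orthogonal. It follows that $\Omega_e=I$ for $e\ne1$ and $\Omega_1=I+O_Q\Lambda_1O_Q^\top$. These models belong to $\mathcal M_{\rm fb}$.

Pairwise squared coefficient distances are at least $2\tau^2k$. Two versions of $\Omega_1$ differ by at most $2\delta\|B_Q-B_{Q'}\|_F\le C\delta\tau\sqrt k$, so the sample divergence is at most $Cn\delta^2\tau^2k$. Taking $\tau^2=c\min\{1,k/(n\delta^2)\}$ in Fano's bound proves (10). $\square$
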